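# Stein Boltzmann Sampling on Rugged Functions: Sharp Rates over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Boltzmann Sampling (SBS) minimizes a function by running Stein Variational Gradient Descent (SVGD) toward its Boltzmann distribution. We ask how fast it converges when the function is rugged, so that only a Hölder seminorm is controlled. We answer this question for the mean-field dynamics on an interval, with a Matérn-3/2 kernel of bandwidth $\sigma$ that vanishes on the boundary. For a Hölder exponent $1/2<\alpha<1$, the Kullback–Leibler divergence at time $t$ is at most $Ce^{-t/C}+C(\sigma^4/t)^{(2\alpha-1)/(2-\alpha)}$. This holds from the uniform distribution at any temperature once the bandwidth is small enough, and for every bandwidth $\sigma\le1$ near the target. The polynomial term is optimal in both $t$ and $\sigma$. We also determine the shortest cooling schedule that keeps the divergence below $\varepsilon^2$. Its duration is of order $\varepsilon^{-1}+\sigma^4\varepsilon^{-3/(2\alpha-1)}$.

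## 1 Introduction

We consider the global minimization of a rugged function, that is, one with ripples at many scales. Such a function may be smooth, but its derivatives are too large to give useful bounds. For the Langevin diffusion this is harmless, as its convergence rate can be bounded using only the oscillation of the potential [3].

Serré, Kalogeratos and Vayatis [1] introduced SBS, which applies SVGD [2] to the Boltzmann distribution, and tested it on rugged benchmarks such as the Ackley and Rastrigin functions. They prove weak convergence for $C^1$ objectives under a universality assumption on the kernel, without a rate. They also suggest borrowing the schedules of Simulated Annealing. In this work, we ask what ruggedness costs SBS. *How fast does it converge, and how fast can it be cooled, uniformly over a Hölder ball?*

The convergence of mean-field SVGD has been widely studied. Weak convergence and time-averaged bounds on the Stein discrepancy are proved in [4, 5]. Exponential convergence is known for kernels whose Fourier transform decays quadratically [6, 8], which are too singular for the framework of [1]. The limit of vanishing bandwidth is studied in [7], and annealed SVGD in [9]. The closest result is due to Chizat, Colombo, Colombo and Fernández-Real [8]. For Riesz kernels of order $s>1$ on the $d$-dimensional torus, they obtain the rate $t^{-\gamma/(s-1)}$. They assume a small initial divergence, an initial density in $H^\gamma$, and a potential in $H^{\gamma+s}$, with $\gamma>\max(d/2,s-1)$.

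Our contribution concerns $d=1$ and $s=2$, where [8] needs $\gamma>1$. We lower the regularity of both data to any Hölder exponent $\alpha>1/2$, and we remove the smallness of the initial divergence for narrow kernels. We show that the optimal exponent is not the value $\alpha$ obtained by extrapolating [8], but the smaller value $(2\alpha-1)/(2-\alpha)$. We then find the optimal cooling time.

As in [8], we propagate a strong norm and interpolate. In [8], that norm is controlled by the time integral of the Lipschitz constant of the velocity, for which we have no bound. We use instead a cross-ratio distortion, a tool from one-dimensional dynamics [10]. Large scales are handled by compactness, in the spirit of [11].

**Notations.** Let $\Omega=[0,1]$ and $f^*=\min_\Omega f$. The Boltzmann density is $\mu_\kappa\propto e^{-\kappa f}$, and $\rho(g)=\int g\,d\rho$. We write $[g]_\beta$ for the $\beta$-Hölder seminorm, and $[g]=[g]_\alpha$. The $L^1$ and $L^2$ norms are taken on $\Omega$. For a convolution kernel $K$, let $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$.

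## 2 Stein Boltzmann Sampling on an interval

**Kernel.** Let $0<\sigma\le1$. We use the kernel $k(x,x')=\langle\Phi(x),\Phi(x')\rangle_{\ell^2}$, where
$$\Phi(x)=\Big(\frac{\sqrt2\,\sin(\pi nx)}{1+\sigma^2\pi^2n^2}\Big)_{n\ge1}.$$
The map $\Phi$ is $C^1$, bounded, Lipschitz and zero on $\partial\Omega$, as required in [1]. The kernel $k$ is obtained by the method of images from $K_\sigma$, where $K(z)=\frac14(1+|z|)e^{-|z|}$ is the Matérn-3/2 function. Its Fourier transform is $\hat K(\xi)=(1+\xi^2)^{-2}$.

**Continuous time.** Let $f$ be $C^1$. The Stein witness of $\rho$ is $\phi_\rho=\int(\Phi'-\kappa f'\Phi)\,d\rho$, and the kernelized Stein discrepancy is $\mathfrak K=\|\phi_\rho\|^2_{\ell^2}$. Particles move with the velocity $v_t(x)=\langle\phi_{\rho_t},\Phi(x)\rangle$, where $\rho_t$ is their distribution.

We use three facts from [1, Appendix B]. A solution exists for all times. The flow of every solution consists of increasing $C^1$ diffeomorphisms of $\Omega$. If the initial divergence is finite, then
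$$\frac{d}{dt}\mathrm{KL}(\rho_t\|\mu_\kappa)=-\mathfrak K. \tag{1}$$

**Schedules.** A *schedule of duration $T$* is a nondecreasing, right-continuous step function $\kappa_t$ with finitely many jumps, equal to $0$ for $t<0$ and to $1$ for $t\ge T$. Other final temperatures amount to rescaling $f$. The corresponding dynamics starts from the uniform distribution $\mu_0$ and uses the target $\mu_{\kappa_t}$ at time $t$.

## 3 Theory of SBS over Hölder classes

The proofs of the following results are in Appendices A and B.

**Assumptions.** Fix $1/2<\alpha<1$ and $R\ge1$, and let
$$p=\frac{2\alpha-1}{2-\alpha}.$$
The positive constants $C,c,\delta$ depend only on $\alpha$ and $R$. Objectives are $C^1$, but no constant depends on $f'$. The results hold for every solution and every $\sigma\in(0,1]$.

**Theorem 1 (Rate of convergence).** *There are $\delta$ and $C$ with the following property. Assume that $[\kappa f]\le R$ and $[\log\rho_0]\le R$. If $\sigma\le\delta$ or $\mathrm{KL}(\rho_0\|\mu_\kappa)\le\delta$, then, for all $t>0$,*
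$$[\log\rho_t]\le C\qquad\text{and}\qquad \mathrm{KL}(\rho_t\|\mu_\kappa)\le Ce^{-t/C}+C\Big(\frac{\sigma^4}{t}\Big)^{p}.$$

The polynomial term is attained during a single cooling step.

**Theorem 2 (Optimality).** *For every $t\ge1$, there are a trigonometric polynomial $f$ with $[f]\le1$ and a value $\kappa_0\in[1/2,1)$ such that, for $\kappa=1$ and $\rho_0=\mu_{\kappa_0}$,*
$$\mathrm{KL}(\rho_0\|\mu_1)\le\delta\qquad\text{and}\qquad\mathrm{KL}(\rho_t\|\mu_1)\ge c\Big(\frac{\sigma^4}{t}\Big)^{p}.$$

Call a schedule *$\varepsilon$-accurate* if $\mathrm{KL}(\rho_t\|\mu_{\kappa_t})\le\varepsilon^2$ for all $t$ and all $f$ with $[f]\le R$.

**Theorem 3 (Optimal cooling time).** *For $\varepsilon\le c$, the infimum of the durations of $\varepsilon$-accurate schedules lies between two constant multiples of*
$$\varepsilon^{-1}+\sigma^4\,\varepsilon^{-3/(2\alpha-1)}.$$

### Application to SBS

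**Corollary 4.** *Let $\kappa\ge1$ and $R=\kappa$. If $[f]\le1$, $\sigma\le\delta$ and $\rho_0$ is uniform, then*
$$\rho_t(f)-f^*\le\frac{1+\alpha^{-1}\log\kappa}{\kappa}+Ce^{-t/C}+C\Big(\frac{\sigma^4}{t}\Big)^{p/2}.$$

Thus, for any prescribed accuracy, one choice of $(\kappa,\sigma,t)$ works on the whole Hölder ball.

**Limitations.** The results concern the mean-field dynamics, in dimension one, for one family of kernels. The constant $\delta$ is not explicit. At a fixed temperature, we do not cover a wide kernel together with a distant start. The data of Theorem 2 depend on $t$ and $\sigma$ and use a warm start, whereas Theorem 3 uses the uniform start.

## 4 Discussion

**Origin of the exponents.** The following picture is heuristic. A ripple of frequency $q\gg1/\sigma$ and height $q^{-\alpha}$ is copied into the density in a time $\sigma^4q^2$. The copy then grips the ripple, with a force up to $q^{1-2\alpha}$. Under a smaller force, the population advances at most one wavelength each time the copy is rewritten. A force $F$ therefore produces a speed $\sigma^{-4}F^{3/(2\alpha-1)}$, which gives both exponents. Friction caused by fine oscillations is classical for gradient flows of wiggly energies [12], and the selection of a scale by the speed is familiar from rubber friction [13].

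**Choice of $\sigma$.** Since $\int K_\sigma=1$, the exponential phase lasts about $\log(1/\sigma)$. It stops at a divergence of order $\sigma^{4p}$, up to logarithms. As $\alpha\to1/2$, the gain from a narrow kernel disappears. Since $[f]_{1/2}\le[f]_\alpha$, Theorem 2 also excludes any uniform polynomial rate for data bounded in $C^{1/2}$.

**Link with Simulated Annealing.** Any schedule can be used in SBS, but its guarantees do not transfer. By Theorem 3, the cooling time depends on the Hölder exponent even when the energy barriers are bounded.

## 5 Conclusion

We determined the worst-case convergence rate and cooling time of SBS over Hölder balls, for a Matérn kernel on an interval. Higher dimensions, smoother kernels and finitely many particles remain open. The first two extensions need a replacement for the cross-ratio identity (12).

## Appendix A. Upper bounds

### A.1 Setting

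The potential $V=\kappa_tf$ is piecewise constant in time, with $[V]\le R$, and $[\log\rho_0]\le R$. Let $\mu$ be the current target, $h=\rho/\mu$ and $E=\mathrm{KL}(\rho\|\mu)$. A continuous probability density on $\Omega$ takes the value $1$. Thus $|\log\mu|\le R$, $|\log\rho_0|\le R$ and $E_0\le2R$.

**Pressure.** We extend $V$, $\mu$ and $\rho$ to even $2$-periodic functions, which preserves Hölder seminorms. Let
$$P(x)=\rho(x)+\int_0^x\rho\,dV,\qquad\text{so that}\qquad dP=\mu\,dh .$$
The function $P$ is continuous, even and $2$-periodic. An integration by parts gives $\phi_\rho=\int_0^1P\,\Phi'$. With $P_n=\sqrt2\int_0^1P(x)\cos(\pi nx)\,dx$, we obtain
$$v=-(K_\sigma*P)',\qquad \mathfrak K=\sum_{n\ge1}\frac{\pi^2n^2P_n^2}{(1+\sigma^2\pi^2n^2)^2}\ \ge\ \|v\|_2^2+\sigma^4\|v''\|_2^2. \tag{2}$$
We have $K''''=\delta_0+\Gamma$, where $\Gamma=2K''-K$. Hence $v$ is $C^3$, and
$$N:=-\sigma^4v'''=P+\Gamma_\sigma*P .$$
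The function $\Gamma$ is Lipschitz and has integral $-1$, and $\Gamma,\Gamma'$ decay exponentially. Therefore
$$\|N\|_\infty\le C\min(\operatorname{osc}P,\ \sigma^\alpha[P]),\qquad\|(N-P)'\|_\infty\le C\sigma^{\alpha-1}[P]. \tag{3}$$

**Mass coordinates.** Let $X_t:\mathbb R\to\mathbb R$ be the inverse of $x\mapsto\int_0^x\rho_t$. Let $\theta=\log\rho\circ X$ and $\tau=\partial_yX=e^{-\theta}$. The flow preserves the order of the particles, so
$$\partial_tX=v\circ X,\qquad\partial_t\theta=-v'\circ X. \tag{4}$$
In particular, $t\mapsto\theta_t$ is continuous in $C^\alpha$. For $\Lambda\ge1$, we consider the condition
$$\|\theta_t\|_\infty\le3R+1\qquad\text{and}\qquad[\theta_t]\le\Lambda. \tag{$H_\Lambda$}$$
While it holds, $X$ is $C$-bi-Lipschitz, and (2) gives
$$W_1(\rho_s,\rho_t)=\|X_t-X_s\|_1\le C\Big((t-s)\int_s^t\mathfrak K\Big)^{1/2}. \tag{5}$$

**Young's inequality.** If $\beta+\beta'>1$, then by [14],
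$$\Big|\int_x^{x'}g\,dF-g(x)\big(F(x')-F(x)\big)\Big|\le C_{\beta,\beta'}[g]_\beta[F]_{\beta'}|x'-x|^{\beta+\beta'}. \tag{6}$$
By interpolation, these integrals pass to uniform limits of functions bounded in $C^\alpha$. Write $g|_y^{y'}=g(y')-g(y)$. Under $(H_\Lambda)$, inequality (6) and Taylor's formula give
$$[P]\le C\Lambda,\qquad\Big|P\circ X\big|_y^{y'}-e^{\theta(y)}(\theta+V\circ X)\big|_y^{y'}\Big|\le C\Lambda^2|y'-y|^{2\alpha}. \tag{7}$$

### A.2 Strategy of the proof

We first show that $(H_\Lambda)$ implies the announced rate. We then show that $(H_\Lambda)$ improves itself, so that it never fails. At the scales where $\theta$ oscillates little, we freeze the coefficients and find a damped linear equation. At the other scales, we compare $\rho$ with the target or with a solution of a parabolic equation.

### A.3 From the Hölder bound to the rate

**Lemma 5.** *Under $(H_\Lambda)$, we have $\mathfrak K\ge c_\Lambda\min(E,\sigma^{-4}E^{1+1/p})$. If $V$ is constant in time and $(H_\Lambda)$ holds on $[0,t]$, then $E_t\le C_\Lambda e^{-t/C_\Lambda}+C_\Lambda(\sigma^4/t)^p$.*

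*Proof.* Let $u=h-\int_0^1h$. Then $E\le\operatorname{Var}_\mu(h)\le C\|u\|_2^2$. Let $g(x)=\mu(x)^{-1}\int_0^xu$, which is odd and $2$-periodic. As $dP=\mu\,dh$,
$$\|u\|_2^2=-\int_0^1g\,dP=\int_0^1g'P.$$
Let $\Pi_j$ be the projection on the Fourier modes $2^j\le|n|<2^{j+1}$. For $|s|\le1$, we have $\|g(\cdot+s)-g\|_2\le C|s|^\alpha\|u\|_2$. Thus $\|\Pi_jg\|_2\le C2^{-j\alpha}\|u\|_2$. Likewise, (7) and (2) give
$$\|\Pi_jP\|_2\le C_\Lambda\min\big(2^{-j\alpha},\ (2^{-j}+\sigma^22^j)\sqrt{\mathfrak K}\big).$$
By Parseval's identity,
$$\|u\|_2\le C\sum_{j\ge0}2^{j(1-\alpha)}\|\Pi_jP\|_2\le C_\Lambda\sqrt{\mathfrak K}+C_\Lambda\sum_{j\in\mathbb Z}\min\big(2^{j(1-2\alpha)},\ \sigma^2\sqrt{\mathfrak K}\,2^{j(2-\alpha)}\big).$$
The last sum is at most $C(\sigma^2\sqrt{\mathfrak K})^{(2\alpha-1)/(1+\alpha)}$. As $(2\alpha-1)/(1+\alpha)=p/(1+p)$, this proves the first claim.

By (1), at each time where $E>0$, either $(\log E)'\le-c_\Lambda$ or $(E^{-1/p})'\ge c_\Lambda\sigma^{-4}$. One of these holds on at least half of $[0,t]$, and $E$ is nonincreasing. The second claim follows. ∎

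### A.4 Small scales

**A local seminorm.** Let $\mathcal A=\{1/2\le|\xi|\le2\}$. For a tempered distribution $G$, let $\|G\|_*$ be the supremum of $|\langle G,\varphi\rangle|$ over the Schwartz functions $\varphi$ with $\operatorname{supp}\hat\varphi\subset\mathcal A$ and $\|\hat\varphi\|_{C^4}\le1$. These functions have zero mean and are bounded by $C(1+|z|)^{-4}$. Thus, for a continuous function $G$ and any constant $G_0$,
$$\|G\|_*\le C\sup_z\frac{|G(z)-G_0|}{(1+|z|)^2}. \tag{8}$$
For a smooth even symbol $m$ on $\mathcal A$, the multiplier $m(D)$ acts by duality, with $D=-i\partial_z$. It satisfies $\|m(D)G\|_*\le C\|m\|_{C^4(\mathcal A)}\|G\|_*$. The Littlewood–Paley characterization of Hölder spaces [15, Chapter 2] gives, for $2$-periodic $g$,
$$[g]\le C_0\sup_{0<\ell\le1}\ \sup_{y_0}\ \ell^{-\alpha}\|g(y_0+\ell\,\cdot)\|_*. \tag{9}$$

**Damping.** Let $\gamma>0$. Let $\lambda(s,\xi)$ be continuous in $s$, and smooth and even in $\xi\in\mathcal A$, with $\lambda\ge c\gamma$ and $\|\lambda(s,\cdot)\|_{C^4}\le C\gamma$. If $G_s$ is continuous and piecewise $C^1$ in $s$, then
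$$\|G_t\|_*\le C\|G_0\|_*+C\gamma^{-1}\sup_{s\le t}\|\partial_sG_s+\lambda(s,D)G_s\|_*. \tag{10}$$
Indeed, let $\hat\varphi_s=\hat\varphi\,\exp(-\int_s^t\lambda)$. Then $\|\hat\varphi_s\|_{C^4}\le Ce^{-c\gamma(t-s)/2}$, and the derivative of $\langle G_s,\varphi_s\rangle$ is $\langle\partial_sG_s+\lambda(s,D)G_s,\varphi_s\rangle$. Integrating over $[0,t]$ gives (10).

**Proposition 6.** *Suppose that $(H_\Lambda)$ holds and $\|N\|_\infty\le\nu$ on $[0,t]$. Let $\zeta\in(0,1)$, and let $\ell>0$ satisfy $a:=\Lambda\ell^\alpha\le1$. Then, for every $y_0$,*
$$\|\theta_t(y_0+\ell\,\cdot)\|_*\le C\ell^\alpha+C(\zeta^{1-\alpha}+\nu)\,a+C_\zeta\,a^{1+\alpha}.$$
*The constants do not depend on $\Lambda$, $\sigma$ or $t$.*

*Proof.* Write $g^\sharp(z)=g(y)$, where $y=y_0+\ell z$. Let $r=r(s)=e^{\theta_s(y_0)}$, which lies in $[c,C]$. In this proof, $O(\eta)$ denotes a term whose seminorm $\|\cdot\|_*$ is at most $C\eta$. In particular, additive constants are ignored. By (7) and (8),
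$$(P\circ X)^\sharp=r\,\theta^\sharp+O(\ell^\alpha+a^2). \tag{11}$$
Moreover, $\theta_0^\sharp=O(\ell^\alpha)$.

**Case $\ell<\zeta\sigma$.** Let $x_\pm=X(y\pm\ell)$. We consider the cross-ratio distortion
$$G(z)=\log\frac{\tau(y-\ell)\,\tau(y+\ell)\,(2\ell)^2}{(x_+-x_-)^2}.$$
The oscillation of $\theta^\sharp$ on $[z-1,z+1]$ is at most $2a$. Thus
$$G=\int_{-1}^1\theta^\sharp(\cdot+u)\,du-\theta^\sharp(\cdot-1)-\theta^\sharp(\cdot+1)+O(a^2)=m(D)\theta^\sharp+O(a^2),$$
where
$$m(\xi)=2\Big(\frac{\sin\xi}{\xi}-\cos\xi\Big)=\xi^2\int_{-1}^1\frac{1-u^2}{2}\cos(\xi u)\,du .$$
This symbol is positive on $\mathcal A$. By (4) and the error formula of the trapezoidal rule,
$$\partial_sG=v'(x_-)+v'(x_+)-2\,\frac{v(x_+)-v(x_-)}{x_+-x_-}=\int_{x_-}^{x_+}\frac{(x-x_-)(x_+-x)}{x_+-x_-}\,v'''(x)\,dx. \tag{12}$$
The point of this identity is that $v$, $v'$ and $v''$ have disappeared.

We substitute $x=X(y+\ell u)$. The weight in (12), together with $dx$, becomes
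$$\ell^2\,\frac{1-u^2}{2}\,\frac{\tau_1\tau_2\tau_3}{\tau_4}\,du,$$
where each $\tau_i$ is a value or an average of $\tau$ within $[y-\ell,y+\ell]$. The last ratio differs from $r^{-2}$ by at most $Ca(1+|z|)$. With $\gamma=\sigma^{-4}\ell^2$, we obtain
$$\gamma^{-1}\partial_sG=-r^{-2}D^{-2}m(D)(N\circ X)^\sharp+O(\nu a).$$
By (3) and (7), $((N-P)\circ X)^\sharp=O(\Lambda\sigma^{\alpha-1}\ell)=O(\zeta^{1-\alpha}a)$. With (11), this gives
$$\gamma^{-1}\partial_sG+r^{-1}D^{-2}G=O\big(\ell^\alpha+a^2+(\zeta^{1-\alpha}+\nu)a\big).$$
We apply (10) with $\lambda=\gamma r^{-1}\xi^{-2}$. Inverting $m(D)$ then gives the claim.

**Case $\ell\ge\zeta\sigma$.** We now take $G=\tau^\sharp=-r^{-1}\theta^\sharp+O(a^2)$. Let $U=((K_\sigma*P)\circ X)^\sharp$. By (2) and (4),
$$\ell^2\partial_sG=-\partial_z\big(e^{\theta^\sharp}\partial_zU\big)=D^2\int_0^ze^{\theta^\sharp}dU.$$
Both $[e^{\theta^\sharp}]$ and $[U]$ are at most $Ca$. Thus (6) gives $\ell^2\partial_sG=rD^2U+O(a^2)$.

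Next, $U(z)=\int K(u)P(X(y)+\sigma u)\,du$. As $\sigma\le\ell/\zeta$,
$$|X(y+r\sigma u)-X(y)-\sigma u|=\Big|\int_y^{y+r\sigma u}(\tau-r^{-1})\Big|\le C_\zeta\,\ell a\,(1+|z|)(1+|u|)^2.$$
Since $[P]\le C\Lambda$, we may replace $X(y)+\sigma u$ by $X(y+r\sigma u)$, which yields
$$U=\hat K(r\sigma D/\ell)\,(P\circ X)^\sharp+O(C_\zeta a^{1+\alpha}).$$
By (11), $(P\circ X)^\sharp=-r^2G+O(\ell^\alpha+a^2)$. Let
$$\lambda=\ell^{-2}r^3\xi^2\hat K(r\sigma\xi/\ell),\qquad\gamma=\ell^{-2}\hat K(\sigma/\ell).$$
They satisfy the assumptions of (10) uniformly in $\sigma/\ell$, and $\ell^{-2}\le C_\zeta\gamma$. The estimates above give
$$\gamma^{-1}\big(\partial_sG+\lambda(s,D)G\big)=O(\ell^\alpha+C_\zeta a^{1+\alpha}).$$
We conclude by (10). ∎

### A.5 Large scales

We consider two situations on a time interval $[0,T]$.

- **(a)** $E_t\le\delta$ for all $t\le T$.
- **(b)** $V$ is constant in time and $\sigma\le\delta$.

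**Lemma 7.** *There are $\beta\in(0,\alpha]$ and $C_1$, depending only on $\alpha$ and $R$, with the following property. For all $\Lambda\ge1$ and $\eta>0$, there is $\delta>0$ such that, if $(H_\Lambda)$ and either (a) or (b) hold on $[0,T]$, then for each $t\le T$:*

1. *$\|N_t\|_\infty\le\eta$;*
2. *$\|\log\rho_t-g\|_\infty\le\eta$ for some $g$ with $\|g\|_\infty\le3R$ and $[g]_\beta\le C_1$.*

*Proof.* **Small divergence.** By Pinsker's inequality and interpolation with $(H_\Lambda)$, the function $\rho-\mu$ tends to $0$ in $C^{1/2}$ as $E\to0$. Up to a constant, $P=\rho-\mu+\int_0^x(\rho-\mu)\,dV$. By (6) and (3), $\operatorname{osc}P$ and $\|N\|_\infty$ tend to $0$. Both claims thus hold, with $g=\log\mu$, at any time where $E$ is small enough. This settles (a).

**Small bandwidth.** In situation (b), the first claim follows from (3). By Lemma 5 and the previous paragraph, the second holds for $t\ge T_*$, where $T_*$ depends only on $\alpha,R,\Lambda,\eta$.

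Suppose that it fails at times $t_n\le T_*$, for a sequence of data and solutions with $\sigma_n\to0$. We stop the $n$-th solution at time $t_n$. By $(H_\Lambda)$, (1) and (5), these solutions are equicontinuous in $(t,x)$. Along a subsequence, $t_n\to t_*$, and the densities and targets converge uniformly to some $\rho$ and $\mu$. If $t_*=0$, the choice $g=\log\rho_0$ gives a contradiction.

Let $t_*>0$. By (1) and (2), a subsequence of the velocities converges weakly in $L^2$ to some $v$, and $\partial_t\rho+\partial_x(\rho v)=0$ on $(0,t_*)$. By (6), the pressures converge uniformly to some $P$, and the identity $h(x)-h(0)=\int_0^x\mu^{-1}dP$ passes to the limit. By (2), $\partial_xP=-v$. Hence $\partial_xh=-v/\mu\in L^2$. In the variable $z=\int_0^x\mu$, the function $h$ is therefore a continuous periodic weak solution of
$$\partial_th=\partial_z(A\,\partial_zh),\qquad A=\mu^3h.$$

We use two classical facts on such equations, valid for measurable $A$ bounded above and below [16, Chapter III, §§7 and 10]. First, $h$ stays between the extrema of $h_0$. Thus $|\log h|\le2R$, and $|\log A|\le5R$. Second, by the De Giorgi–Nash estimate, $h_t$ is bounded in some $C^\beta$, uniformly in time. The exponent and the bound depend only on $\alpha$, the bounds on $A$, and $\|h_0\|_{C^\alpha}$.

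This determines $\beta$ and $C_1$, independently of $\Lambda$. The choice $g=\log\rho_{t_*}$ gives a contradiction. ∎

### A.6 The uniform Hölder bound

**Proposition 8.** *There are $\Lambda_*$ and $\delta$, depending only on $\alpha$ and $R$, such that (a) or (b) implies $(H_{\Lambda_*})$ on $[0,T]$.*

*Proof.* We fix the constants in order. First choose $\zeta$, then $a_0\in(0,1)$ and $\eta\in(0,1)$, so small that, for $\nu\le\eta$ and $a\le a_0$, the bound of Proposition 6 is at most
$$C\ell^\alpha+\frac{a}{4C_0}=\Big(\frac C\Lambda+\frac1{4C_0}\Big)a .$$
For $a=\Lambda\ell^\alpha>a_0$, we will use the second claim of Lemma 7. With (8), it bounds the same seminorm by
$$C(\eta+\ell^\beta)\le C\big(\eta\,a_0^{-1}+a_0^{\beta/\alpha-1}\Lambda^{-\beta/\alpha}\big)a .$$
Decrease $\eta$, and then take $\Lambda=\Lambda_*$ large, so that both bounds are at most $a/(2C_0)$. We also require $\Lambda_*>Re^R\ge[\theta_0]$. Finally, let $\delta$ be given by Lemma 7.

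Both inequalities of $(H_{\Lambda_*})$ are strict at time $0$. Suppose that one of them first becomes an equality at a time $t\le T$. Then Lemma 7 and Proposition 6 apply on $[0,t]$. By (9), they give $[\theta_t]\le\Lambda_*/2$. Lemma 7 also gives $\|\theta_t\|_\infty\le3R+\eta<3R+1$. This is a contradiction. ∎

### A.7 Application to SBS

*Proof of Theorem 1.* By (1), either (a) or (b) holds for every $T$. We apply Proposition 8 and Lemma 5. The bound on $[\theta_t]$ bounds $[\log\rho_t]$, as $X_t$ is $C$-bi-Lipschitz. ∎

*Proof of Corollary 4.* The density $\mu_\kappa$ minimizes $\kappa\rho(f)+\int\rho\log\rho$, whose second term is nonnegative. Compare it with the uniform density on an interval of length $\kappa^{-1/\alpha}$ that contains a minimizer of $f$. This gives $\kappa(\mu_\kappa(f)-f^*)\le1+\alpha^{-1}\log\kappa$. Pinsker's inequality gives $|\rho_t(f)-\mu_\kappa(f)|\le\sqrt{E_t}$, and Theorem 1 concludes. ∎

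*Proof of the upper bound in Theorem 3.* A jump from $\kappa$ to $\kappa'$ changes $E$ by
$$\int_\kappa^{\kappa'}\big(\rho(f)-\mu_s(f)\big)\,ds. \tag{13}$$
We have $|\rho(f)-\mu_\kappa(f)|\le R\sqrt E$ and $\partial_s\mu_s(f)=-\operatorname{Var}_{\mu_s}(f)\in[-R^2,0]$. Thus the jump increases $\sqrt E$ by at most $R(\kappa'-\kappa)$.

Let $\varepsilon^2\le\delta$, and use $\lceil2R/\varepsilon\rceil$ equal jumps. If $\sqrt E\le\varepsilon/2$ before a jump, then $\sqrt E\le\varepsilon$ until the next one. By induction, situation (a) holds from time $0$, so Proposition 8 and Lemma 5 apply. They bring $\sqrt E$ below $\varepsilon/2$ within a time $C(1+\sigma^4\varepsilon^{-2/p})$, which we take as the delay between jumps. As $1+2/p=3/(2\alpha-1)$, the total duration is as claimed. ∎

## Appendix B. Lower bounds

### B.1 Setting

We use Appendix A with $R=1$. Under $(H_{\Lambda_*})$, we then have $e^{-4}\le\tau\le e^4$. Fix an integer $b\ge e^9$ such that $b^{2\alpha-1}\ge4$. Let
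$$q_j=\pi b^j,\qquad d_j=\sigma^4q_j^2,\qquad f=f_J=c_\alpha\sum_{j=0}^Jq_j^{-\alpha}\cos(q_jx).$$
These are the partial sums of a Weierstrass function. We choose $c_\alpha>0$ so that $[f_J]\le1$ for all $J$. No constant below depends on $J$.

There is $c_0>0$ such that
$$W_1(\mu_\kappa,\mu_1)\ge c_0(1-\kappa),\qquad0\le\kappa\le1. \tag{14}$$
Indeed, $\operatorname{Var}_{\mu_s}(f_J)\ge c$ for $s\in[0,1]$. For a large fixed $J_0$, the function $g=f_{\min(J,J_0)}$ is uniformly close to $f_J$. Thus $-\partial_s\mu_s(g)=\operatorname{Cov}_{\mu_s}(f_J,g)\ge c/2$. As $g$ is $C$-Lipschitz, (14) follows. We also recall that $W_1(\rho,\mu)\le\sqrt E$.

### B.2 Strategy of the proof

When the dissipation is small, $\theta$ records the phase $e^{iq_jX}$ of each ripple, and this record changes little during a time $d_j$. During that time, a particle can only move by nearly a whole number of wavelengths. The next coarser ripple forces this number to be zero. An induction over the scales then bounds the displacement by the dissipation.

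### B.3 Displacement and dissipation

**Proposition 9.** *There are $C_*>\pi$ and $\delta_*>0$ with the following property. Let $j\le J$ satisfy $q_j\ge C_*/\sigma$. Let $I$ be a compact time interval of length at least $d_j$, on which $\kappa_t\in[1/2,1]$, $E\le\delta_*$, and $(H_{\Lambda_*})$ holds. Let $Y^-$ and $Y^+$ be the averages of $X_t$ over the first and last subintervals of $I$ of length $d_j$. Then*
$$\|Y^+-Y^-\|_1\le\frac{|I|}{\sigma^4q_j^3}+Cq_j^{2\alpha-1}\,\mathcal D,\qquad\text{where }\ \mathcal D=\int_I\mathfrak K\,dt .$$

*Proof.* Let $n_0$ be the first index with $q_{n_0}\ge C_*/\sigma$. Let $n_0\le n\le j$, and write $q=q_n$, $d=d_n$ and $\omega=b^{-3}$.

**Reading the phase.** Choose a Schwartz function $\chi$ such that $\int\chi(z)e^{isz}dz$ equals $1$ for $s\in[e^{-4},e^4]$ and vanishes for $s\notin(e^{-5},e^5)$. Let
$$Lg(y)=2c_\alpha^{-1}q^\alpha\int\chi(z)\,g(y+z/q)\,dz .$$
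This operator annihilates constants. Replacing $X(y+z/q)$ by $X(y)+\tau(y)z/q$ changes $f\circ X$ by at most $C|z/q|^{\alpha+\alpha^2}$. After this replacement, $\chi$ selects one exponential of the series, as $b\ge e^9$. Thus
$$|L(f\circ X)-e^{iqX}|\le Cq^{-\alpha^2}.$$

Let $w=v''\circ X$, so that $-\sigma^4\partial_yw=\tau\,N\circ X$. By (3) and (7), the increments of $\tau\,N\circ X$ and of $\theta+\kappa_tf\circ X$ between $y$ and $y'$ differ by at most
$$C\big(|y'-y|^{2\alpha}+\sigma^{\alpha-1}|y'-y|+\|N\|_\infty|y'-y|^\alpha\big).$$
Applying $L$, we obtain
$$\big|\kappa_te^{iqX}+L\theta+\sigma^4L\partial_yw\big|\le C\big(q^{-\alpha^2}+(\sigma q)^{\alpha-1}+\|N\|_\infty\big)\le\frac{\omega}{16}. \tag{15}$$
The last inequality holds for $C_*$ large and $\delta_*$ small, by the first part of the proof of Lemma 7.

**Changes of phase are rare.** By (2), $\|w\|_2\le C\sigma^{-2}\sqrt{\mathfrak K}$. By (4), $\partial_y\partial_t\theta=-\tau w$. On $L^2(\mathbb R/2\mathbb Z)$, we have $\|L\partial_yg\|\le Cq^{1+\alpha}\|g\|$ and $\|Lg\|\le Cq^{\alpha-1}\|\partial_yg\|$. Therefore
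$$\sigma^4\|L\partial_yw\|_2+d\,\|L\partial_t\theta\|_2\le C\sigma^2q^{1+\alpha}\sqrt{\mathfrak K}. \tag{16}$$

For $[t,t+d]\subset I$ and $y\in[0,1]$, let $\Delta_n(t,y)=X_{t+d}(y)-X_t(y)$. Let $\mathcal B_n$ be the set of $(t,y)$ where $|e^{iq\Delta_n}-1|>\omega/2$. For $\kappa,\kappa'\ge1/2$, we have $|e^{is}-e^{is'}|\le2|\kappa e^{is}-\kappa'e^{is'}|$. On $\mathcal B_n$, (15) thus gives
$$\int_t^{t+d}|L\partial_s\theta_s|\,ds+\sigma^4|L\partial_yw_t|+\sigma^4|L\partial_yw_{t+d}|>\frac\omega8 .$$
By Chebyshev's inequality and (16),
$$|\mathcal B_n|\le C\sigma^4q^{2+2\alpha}\mathcal D. \tag{17}$$

**Induction over the scales.** Let
$$e_n=\big(|\Delta_n|-\omega/q_n\big)_+,\qquad S_n=d_n^{-1}\iint e_n\,dt\,dy .$$
Let $n>n_0$. We split $[t,t+d_n]$ into $b^2$ intervals of length $d_{n-1}$. This gives
$$|\Delta_n|\le\frac1{q_n}+\Sigma,\qquad\Sigma=\sum_{l=0}^{b^2-1}e_{n-1}(t+l\,d_{n-1},y).$$
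If $q_n|\Delta_n|>\pi$, it follows that $|\Delta_n|\le2\Sigma$. If $q_n|\Delta_n|\le\pi$ and $(t,y)\notin\mathcal B_n$, then $q_n|\Delta_n|\le\pi\omega/4$, so that $e_n=0$. In every case,
$$e_n\le2\Sigma+q_n^{-1}\mathbf 1_{\mathcal B_n}.$$
Integrating and using (17), we obtain $S_n\le2S_{n-1}+Cq_n^{2\alpha-1}\mathcal D$.

For $n=n_0$, we use $e_n\le q_n\Delta_n^2/\omega$. By (2) and (4), $S_{n_0}\le C\sigma^4q_{n_0}^3\mathcal D\le C\mathcal D$, since $q_{n_0}\le bC_*/\sigma$. As $b^{2\alpha-1}\ge4$, the recursion gives $S_j\le Cq_j^{2\alpha-1}\mathcal D$.

Finally, $Y^+-Y^-=d_j^{-1}\int\Delta_j\,dt$. Its $L^1$ norm is at most $|I|/(d_jq_j)+S_j$, which is the claim. ∎

### B.4 Application to SBS

*Proof of Theorem 2.* Let $\eta>0$ be small and $B$ be large. Let $q=q_J$ be the first frequency such that $\sigma^4q^{4-2\alpha}\ge Bt$. In particular, $q\ge B^{1/4}/\sigma$. Let $u=\eta q^{1-2\alpha}$ and $\kappa_0=1-u$. By (13), $E_0\le u^2\le\eta^2$.

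We extend the solution to negative times by the stationary solution $\mu_{\kappa_0}$, with parameter $\kappa_0$. Propositions 8 and 9 then apply on $I=[-d_J,t+d_J]$, with $Y^-=X_0$ and $\mathcal D\le u^2$. They give
$$\|Y^+-X_0\|_1\le\frac{t}{\sigma^4q^3}+\frac2q+Cq^{2\alpha-1}u^2\le\Big(\frac1{B\eta}+\frac{2q^{2\alpha-2}}{\eta}+C\eta\Big)u .$$
We choose $\eta$, and then $B$, so that the right-hand side is at most $c_0u/2$.

By (14), $Y^+$ is at $L^1$ distance at least $c_0u/2$ from the quantile function of $\mu_1$. Hence $W_1(\rho_s,\mu_1)\ge c_0u/2$ for some $s\in[t,t+d_J]$, and $E_t\ge E_s\ge cu^2$. By minimality, $q^{4-2\alpha}\le Ct/\sigma^4$. Thus $u^2\ge c(\sigma^4/t)^p$. ∎

*Proof of the lower bound in Theorem 3.* Consider an $\varepsilon$-accurate schedule of duration $T$. Take $f=f_J$, with $J$ larger than every index used below. For small $\varepsilon$, Proposition 8 gives $(H_{\Lambda_*})$ at all times.

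As $\mu_s(f)$ is nonincreasing in $s$, the quantity (13) is at most $(\kappa'-\kappa)(\rho(f)-\mu_{\kappa'}(f))\le(\kappa'-\kappa)\varepsilon$. Summing over the jumps and using (1), we obtain $\int_0^\infty\mathfrak K\,dt\le\varepsilon$.

Let $t_0\in[0,T]$ be the first time at which $\kappa_t\ge1/2$. By continuity, $\rho_{t_0}$ is within $W_1$ distance $\varepsilon$ of some $\mu_\kappa$ with $\kappa<1/2$. For $s\ge T$, $\rho_s$ is within $\varepsilon$ of $\mu_1$. By (14), every average $Y$ of the functions $X_s$, $s\ge T$, thus satisfies
$$\|Y-X_{t_0}\|_1\ge c_0/4. \tag{18}$$
With (5), this already gives $T\ge c/\varepsilon$.

Let $B\ge C_*$, and let $n_1$ be the first index with $q_{n_1}\ge B/\sigma$. Let $Y_n$ be the average of $X_t$ over $[t_0,t_0+d_n]$. By (5), $\|Y_{n_1}-X_{t_0}\|_1\le CB\sqrt\varepsilon$. The function $Y_{n+1}$ is the mean of $b^2$ averages over consecutive intervals of length $d_n$. For $n\ge n_1$, Proposition 9 thus gives
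$$\|Y_{n+1}-Y_n\|_1\le b^2/q_n+Cq_n^{2\alpha-1}\varepsilon .$$
Let $j\ge n_1$. We sum these bounds for $n_1\le n<j$, and apply Proposition 9 once more on $[t_0,T+d_j]$. By (18),
$$\frac{c_0}4\le CB\sqrt\varepsilon+\frac CB+Cq_j^{2\alpha-1}\varepsilon+\frac{T}{\sigma^4q_j^3}.$$

Take $B$ large, then $\varepsilon$ small, so that the first two terms sum to at most $c_0/16$. Let $j$ be the last index for which the third term is at most $c_0/16$, so that $q_j\ge c\,\varepsilon^{-1/(2\alpha-1)}$. If $j\ge n_1$, we obtain $T\ge c\,\sigma^4\varepsilon^{-3/(2\alpha-1)}$. Otherwise, $q_j<B/\sigma$, so that $\sigma^4\varepsilon^{-3/(2\alpha-1)}\le C$, and the bound $T\ge c/\varepsilon$ suffices. ∎
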